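\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,portrait]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}

\title{A short proof of the error bound for blind Gaussian time series prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the risk bound of Espinasse, Gamboa and Loubes for the blind
prediction of a Gaussian time series. The estimator and the assumptions are unchanged.
The proof needs neither Schur complements nor concentration inequalities. For $N$
observations and a window of length $K$, it also lowers the estimation term from
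$K^2\sqrt{\log K}/\sqrt N$ to $K^{3/2}/\sqrt N$.
\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Keywords}: Blind prediction. Empirical covariance. Toeplitz operators.\\
\textbf{Subject Class. MSC-2020}: 62M20, 62G05, 62G20.

\section*{Introduction}

Suppose that $N$ consecutive values of a stationary Gaussian series are observed, and that
its covariance is unknown. A forecast must then use the same path twice, first to estimate
the coefficients of the predictor and then as its input. This is called blind, or
same-realization, prediction. Espinasse, Gamboa and Loubes \cite{EGL} predict the next $K$
values from the last $K$ by means of a regularized empirical covariance matrix. When the
spectral density is positive and has Sobolev regularity $s\ge1$, their main result
\cite[Theorem 3.5]{EGL} states that the risk $\mathcal R$ satisfies, for $N$ large enough,
\begin{equation}\label{e:egl}
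\sqrt{\mathcal R}\le C_1\frac{K^2\sqrt{\log K}}{\sqrt N}+\frac{C_2}{K^{(2s-1)/2}}.
\end{equation}
Their bound on the bias goes through a Schur complement formula for the projector. For the
variance, they apply a concentration inequality of Comte at every lag, estimate the
probability that the regularization is active, and integrate the resulting tail bound over
three ranges. We know of no other proof of \eqref{e:egl}.

The closest later work is the extension to graphs by Espinasse and Loubes \cite{EL}. It keeps
the Schur decomposition, and takes the accuracy of the spectral estimator as a hypothesis.
For the one-step least squares predictor, which is a different estimator, Ing and Wei
\cite{IW} and Godet \cite{Godet} obtain exact asymptotics of the risk from moment bounds.
Their arguments are longer and require smaller windows.

Our proof rests on two observations. First, the regularization parameter never exceeds the sum
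$\delta$ of the absolute errors of the empirical covariances. The error on the prediction
coefficients is then at most a constant times $\delta$ \emph{on every path}. No exceptional
event has to be treated, and one fourth moment is enough. Second, the bias can be bounded
without computing any projector, because the prediction residual is uncorrelated with the past.

The other ingredients are known. The split into bias and variance, and the Cauchy--Schwarz step
that handles blindness, come from \cite{EGL}. We use this step in the form given in \cite{EL},
where the bias is also bounded by a tail sum of the coefficients of the inverse spectral
density. Bounding the error of a Toeplitz matrix by a sum such as $\delta$ is the method of
Wu and Pourahmadi \cite{WP} (see also \cite[Section 3]{XW}). Subtracting the true normal
equations from the empirical ones, and comparing the finite predictor with the truncated
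infinite one, are classical devices (see Berk \cite{Berk} and Baxter \cite{Baxter}).

Section \ref{s:not} fixes the notations and Section \ref{s:est} recalls the estimator. The
results are stated in Section \ref{s:rate} and proved in Section \ref{s:app}. No result of the
papers above is used in the proofs.

\section{Notations and preliminary facts}\label{s:not}

Let $(X_k)_{k\in\Z}$ be a real centered stationary Gaussian process, with covariances
$r_k=\E[X_0X_k]$ and spectral density $f^\star(t)=\sum_{k\in\Z}r_ke^{\ii kt}$. The following
assumption is in force throughout.

\begin{hyp}\label{a:bound}
There are constants $m,m'>0$ such that $m<f^\star<m'$.
\end{hyp}

We write $\|\cdot\|_q$ for the norm of $l^q$, $\|\cdot\|_{op}$ for the operator norm on $l^2$,
and $\|Z\|_{\LL^q}=(\E|Z|^q)^{1/q}$. For $A,B\subset\Z$, we denote by $u_A$ the restriction of a
sequence $u$ to $A$, by $Q_{AB}$ the block $(Q_{ij})_{i\in A,j\in B}$ of a matrix $Q$, and we put
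$Q_A=Q_{AA}$. Vectors are extended by zero when needed. Finally, $\Z^-=\{i<0\}$ and
$\Z^+=\{i\ge0\}$.

For a bounded real even function $g=\sum g_ke^{\ii kt}$, let $T(g)=(g_{i-j})_{i,j\in\Z}$. The
Fourier transform turns $T(g)$ into multiplication by $g$, so
$(\inf g)I\le T(g)\le(\sup g)I$. In particular, the covariance operator $\Gamma=T(f^\star)$
satisfies
\begin{equation}\label{e:gamma}
mI\le\Gamma\le m'I,
\end{equation}
and its inverse is $\Lambda=(\lambda_{i-j})_{i,j\in\Z}$, where
$1/f^\star=\sum\lambda_ke^{\ii kt}$. We also need Young's inequality: for any sequence $c$,
\begin{equation}\label{e:young}
\big\|(c_{i-j})_{i\in A,j\in B}\big\|_{op}\le\sum_{k\in A-B}|c_k|.
\end{equation}
Indeed, the matrix is the sum of its diagonals, and the $k$-th one has norm at most $|c_k|$.

By \eqref{e:gamma}, the map $u\mapsto u^TX=\sum u_iX_i$ is an isomorphism from $l^2(A)$ onto the
closed span of $(X_i)_{i\in A}$, and $\E[(u^TX)(v^TX)]=u^T\Gamma v$. Let $P_A$ be the orthogonal
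projection onto this span. Since the process is Gaussian, $P_AY=\E[Y\mid X_A]$ for every
$Y=u^TX$.

\section{The empirical projection operator}\label{s:est}

The estimator described here is that of \cite{EGL}. We observe $X_{-N},\dots,X_{-1}$. Given an
integer $1\le K\le N/2$, consider the remote past, the window and the values to be predicted:
\[
M=\{i<-K\},\qquad O=\{-K,\dots,-1\},\qquad B=\{0,\dots,K-1\}.
\]
The empirical covariances and the empirical spectral density are
\[
\hat r_p=\hat r_{-p}=\frac1{N-p}\sum_{k=-N}^{-p-1}X_kX_{k+p}\quad(0\le p<N),
\qquad
\hat f(t)=\sum_{|p|\le K}\hat r_pe^{\ii pt}.
\]
Put $\hat\Gamma_{ij}=\hat r_{i-j}$ and $\hat\mu=\min\hat f$. The matrix $\hat\Gamma_O$ is
regularized as follows:
\[
\tilde\Gamma_O=\hat\Gamma_O+\hat\alpha I,
\qquad
\hat\alpha=-\hat\mu\,\mathbf 1_{\{\hat\mu\le0\}}+\frac m4\,\mathbf 1_{\{\hat\mu\le m/4\}}.
\]
Since $\tilde\Gamma_O=T(\hat f+\hat\alpha)_O$ and $\hat f+\hat\alpha\ge m/4$, we always have
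\begin{equation}\label{e:inv}
\|\tilde\Gamma_O^{-1}\|_{op}\le 4/m.
\end{equation}
For $Y=u^TX_B$, the best predictor from the window and its empirical version are
\[
P_OY=a^TX_O,\quad a=\Gamma_O^{-1}\Gamma_{OB}u,
\qquad\text{and}\qquad
\hat Y=\hat a^TX_O,\quad \hat a=\tilde\Gamma_O^{-1}\hat\Gamma_{OB}u.
\]

\section{Behavior of the prediction risk}\label{s:rate}

Let $\mathcal Y$ be the set of variables $Y=u^TX_B$ with $\Var(Y)\le1$. The risk compares
$\hat Y$ with the best predictor from the infinite past:
\[
\mathcal R=\sup_{Y\in\mathcal Y}\E\big[(\hat Y-P_{\Z^-}Y)^2\big].
\]
As in \cite{EGL}, we set $\|g\|_{W_s}=\sum_k|k|^{2s}g_k^2$, with no square root, and we write
$g\in W_s$ when this sum is finite. The two remaining assumptions of \cite{EGL} concern the
window and the regularity.

\begin{hyp}\label{a:k}
As $N\to\infty$, the window $K=K(N)$ satisfies $K\to\infty$ and $K\log K/N\to0$.
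\end{hyp}

\begin{hyp}\label{a:sob}
$f^\star\in W_s$ for some $s\ge1$.
\end{hyp}

The first lemma controls the bias, and the second one the variance.

\begin{lem}\label{l:bias}
For every $Y\in\mathcal Y$,
\[
\|P_OY-P_{\Z^-}Y\|_{\LL^2}\le m'\sum_{k>K}|\lambda_k|.
\]
\end{lem}

\begin{lem}\label{l:var}
Suppose that
\begin{equation}\label{e:cond}
4K\le N\qquad\text{and}\qquad\sum_{|k|>K}|r_k|\le\frac m2.
\end{equation}
Then, for every $Y\in\mathcal Y$,
\[
\|\hat Y-P_OY\|_{\LL^2}\le380\Big(\frac{m'}m\Big)^{3/2}\frac{K^{3/2}}{\sqrt N}.
\]
\end{lem}

Adding the two bounds gives the main result.

\begin{thm}\label{t:main}
Under Assumptions \ref{a:bound} and \ref{a:sob}, whenever \eqref{e:cond} holds,
\begin{equation}\label{e:main}
\sqrt{\mathcal R}\le380\Big(\frac{m'}m\Big)^{3/2}\frac{K^{3/2}}{\sqrt N}
+\frac{m'\rho_K}{K^{(2s-1)/2}},
\qquad
\rho_K=\Big(\sum_{k>K}k^{2s}\lambda_k^2\Big)^{1/2}.
\end{equation}
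If Assumption \ref{a:k} also holds, then \eqref{e:egl} is true for $N$ large enough, with the
constants of the appendix of \cite{EGL}:
\[
C_1=\frac{4m'\|X_0\|_{\LL^4}}{\sqrt m}\Big(\frac{6m'}{m^2}+\frac4m+2\Big),
\qquad
C_2=\frac{m'^2}{m}\Big(1+\frac{m'}m\Big)\Big\|\frac1{f^\star}\Big\|_{W_s}^{1/2}<\infty.
\]
It is also true, for $N$ large enough, with any other positive constants $C_1$ and $C_2$.
\end{thm}

The last assertion covers the different expression for $C_2$ printed in
\cite[Lemma 3.3]{EGL}. (That expression vanishes only when $f^\star$ is constant, and then
$\rho_K=0$.) Balancing the two terms of \eqref{e:main} gives a rate of convergence.

\begin{cor}\label{c:rate}
Under Assumptions \ref{a:bound} and \ref{a:sob}, the window $K=\lfloor N^{1/(2s+2)}\rfloor$
gives
\[
\sqrt{\mathcal R}=\mathcal O\big(N^{-\frac{2s-1}{4s+4}}\big).
\]
\end{cor}

This improves on the rate $(\log N/N)^{(2s-1)/(4s+6)}$ of \cite[Corollary 3.6]{EGL}. We do not
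claim that it is optimal.

\section{Appendix}\label{s:app}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
Since $\sum_{k>K}k^{-2s}\le K^{1-2s}$ for $s\ge1$, the Cauchy--Schwarz inequality gives, for any
real sequence $c$,
\begin{equation}\label{e:tail}
\sum_{k>K}|c_k|\le K^{-(2s-1)/2}\Big(\sum_{k>K}k^{2s}c_k^2\Big)^{1/2}.
\end{equation}
The bound \eqref{e:main} follows from the triangle inequality, Lemmas \ref{l:bias} and
\ref{l:var}, and \eqref{e:tail} with $c=\lambda$.

Under Assumption \ref{a:k}, condition \eqref{e:cond} holds for large $N$, by \eqref{e:tail} with
$c=r$. The first term of \eqref{e:main} is then $o(K^2\sqrt{\log K}/\sqrt N)$, and
$m'\rho_K\le m'\|1/f^\star\|_{W_s}^{1/2}\le C_2$. This proves \eqref{e:egl}. Finally, it is
standard that $1/f^\star\in W_s$ (Lemma \ref{l:sob} below). Hence $C_2<\infty$ and
$\rho_K\to0$, which gives the last assertion.
\end{proof}

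\subsection{Proofs of the bias and variance lemmas}

\begin{proof}[Proof of Lemma \ref{l:bias}]
Write $Y=u^TX_B$ and $P_{\Z^-}Y=b^TX$ with $b\in l^2(\Z^-)$. Let $v=\Gamma(u-b)$, so that
$v_i=\E[X_i(Y-P_{\Z^-}Y)]$. Then $v$ vanishes on $\Z^-$ and, since $\Gamma^2\le m'\Gamma$,
\[
\|v\|_2^2\le m'\Var(Y-P_{\Z^-}Y)\le m'.
\]
On $M$, the identity $u-b=\Lambda v$ reads $b_M=-\Lambda_{M\Z^+}v_{\Z^+}$. By \eqref{e:young},
\[
\|b_M\|_2\le\sqrt{m'}\sum_{k>K}|\lambda_k|.
\]
Now $P_OY$ is the projection of $P_{\Z^-}Y$ onto the span of $X_O$, so it is at least as close to
$P_{\Z^-}Y$ as $b_O^TX_O$ is. Therefore
\[
\|P_OY-P_{\Z^-}Y\|_{\LL^2}\le\|b_M^TX_M\|_{\LL^2}\le\sqrt{m'}\,\|b_M\|_2
\le m'\sum_{k>K}|\lambda_k|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:var}]
Set
\[
\delta=\sum_{|p|<2K}|\hat r_p-r_p|.
\]
We claim that $0\le\hat\alpha\le\delta$. If $\hat\mu>m/4$, then $\hat\alpha=0$. Otherwise
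$\hat\alpha=m/4+\max(-\hat\mu,0)\le m/2-\hat\mu$. This is at most $\delta$, because
\eqref{e:cond} gives $\hat f\ge f^\star-m/2-\delta\ge m/2-\delta$.

Subtracting the equations that define $\hat a$ and $a$, we get
\[
\tilde\Gamma_O(\hat a-a)=(\hat\Gamma_{OB}-\Gamma_{OB})u-(\hat\Gamma_O-\Gamma_O)a-\hat\alpha a.
\]
By \eqref{e:young}, both matrices in parentheses on the right have norm at most $\delta$.
Moreover, $Y$ and $P_OY$ have variance at most $1$, so $\|u\|_2$ and $\|a\|_2$ are at most
$m^{-1/2}$ by \eqref{e:gamma}. With \eqref{e:inv}, we obtain on every path
\[
|\hat Y-P_OY|\le\|\hat a-a\|_2\,\|X_O\|_2\le\frac{12\,\delta}{m^{3/2}}\,\|X_O\|_2.
\]

It remains to take moments. The sum $\delta$ has fewer than $4K$ terms, so Lemma \ref{l:mom}
below and Minkowski's inequality give $\|\delta\|_{\LL^4}\le24m'K/\sqrt N$. Also,
$\E\|X_O\|_2^4\le K\sum_{i\in O}\E[X_i^4]\le3K^2m'^2$. By the Cauchy--Schwarz inequality,
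\[
\|\hat Y-P_OY\|_{\LL^2}\le\frac{12}{m^{3/2}}\cdot\frac{24m'K}{\sqrt N}\cdot(3K^2m'^2)^{1/4},
\]
and $288\cdot3^{1/4}<380$.
\end{proof}

\subsection{Technical lemmas}

Both lemmas are standard. We prove them to keep the paper self-contained.

\begin{lem}\label{l:mom}
For $0\le p\le N/2$, we have $\|\hat r_p-r_p\|_{\LL^4}\le6m'/\sqrt N$.
\end{lem}

\begin{proof}
Let $x=(X_{-N},\dots,X_{-1})^T$, whose covariance matrix $G$ satisfies $\|G\|_{op}\le m'$. Then
$\hat r_p=x^TQx$, where $Q=(S+S^T)/(2(N-p))$ and $S_{ij}=\mathbf 1_{\{j-i=p\}}$. Since
$\|Q\|_{op}\le2/N$, the eigenvalues $\theta_1,\dots,\theta_N$ of $G^{1/2}QG^{1/2}$ satisfy
$|\theta_j|\le2m'/N$. Diagonalizing this matrix and using $\E[\hat r_p]=r_p$, we get
$\hat r_p-r_p=\sum_j\theta_j(\xi_j^2-1)$ with independent standard Gaussian variables $\xi_j$.
The centered variables $\xi_j^2-1$ have second moment $2$ and fourth moment $60$. Hence
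\[
\E(\hat r_p-r_p)^4=60\sum_j\theta_j^4+12\sum_{j\ne k}\theta_j^2\theta_k^2
\le60\Big(\sum_j\theta_j^2\Big)^2\le\frac{960\,m'^4}{N^2},
\]
and $960<6^4$.
\end{proof}

The next fact is used without proof in \cite{EGL}. We follow the usual method of commuting
$\Gamma$ with a truncated weight.

\begin{lem}\label{l:sob}
Under Assumptions \ref{a:bound} and \ref{a:sob}, we have $1/f^\star\in W_s$.
\end{lem}

\begin{proof}
As $f^\star\in W_1$, it is absolutely continuous with a square integrable derivative. The same
holds for $1/f^\star$, because $f^\star\ge m$. So $r$ and $\lambda$ are in $l^1$, by
\eqref{e:tail} with $s=1$.

Let $\varepsilon=m/(2\|r\|_1)$. As in \cite{BL}, we use that, for some $C=C(\varepsilon,s)$,
\[
|x^s-y^s|\le\varepsilon x^s+C|x-y|^s\qquad(x,y\ge0).
\]
Indeed, for $\eta>0$ small enough the first term suffices when $|x-y|\le\eta x$, and otherwise
$\max(x,y)\le(1+1/\eta)|x-y|$.

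Fix $L\ge1$, and set $\omega_k=\min(|k|,L)^s$ and $z_k=\omega_k\lambda_k$. Then $z\in l^2$ and
$|\omega_j-\omega_k|\le\varepsilon\omega_j+C|k-j|^s$. Since $\omega_0=0$ and
$\sum_jr_{k-j}\lambda_j=0$ for $k\ne0$, we have
$(\Gamma z)_k=\sum_jr_{k-j}(\omega_j-\omega_k)\lambda_j$. By \eqref{e:gamma} and
\eqref{e:young},
\[
m\|z\|_2\le\|\Gamma z\|_2\le\frac m2\|z\|_2+C\|\lambda\|_1\|f^\star\|_{W_s}^{1/2}.
\]
Thus $\|z\|_2$ is bounded independently of $L$, and we conclude by letting $L\to\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Baxter}
G.~Baxter.
An asymptotic result for the finite predictor.
\emph{Math. Scand.}, 10:137--144, 1962.

\bibitem{Berk}
K.~N. Berk.
Consistent autoregressive spectral estimates.
\emph{Ann. Statist.}, 2:489--502, 1974.

\bibitem{BL}
H.~Brezis and E.~Lieb.
A relation between pointwise convergence of functions and convergence of functionals.
\emph{Proc. Amer. Math. Soc.}, 88:486--490, 1983.

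\bibitem{EGL}
T.~Espinasse, F.~Gamboa and J.-M. Loubes.
Estimation error for blind Gaussian time series prediction.
\emph{Math. Methods Statist.}, 20(3):206--223, 2011.
Statements are numbered as in arXiv:1002.0152.

\bibitem{EL}
T.~Espinasse and J.-M. Loubes.
A Kriging procedure for processes indexed by graphs.
arXiv:1406.6592, 2014.

\bibitem{Godet}
F.~Godet.
Prediction of long memory processes on same-realisation.
arXiv:0712.1922, 2007.

\bibitem{IW}
C.-K. Ing and C.-Z. Wei.
On same-realization prediction in an infinite-order autoregressive process.
\emph{J. Multivariate Anal.}, 85:130--155, 2003.

\bibitem{WP}
W.~B. Wu and M.~Pourahmadi.
Banding sample autocovariance matrices of stationary processes.
\emph{Statist. Sinica}, 19:1755--1768, 2009.

\bibitem{XW}
H.~Xiao and W.~B. Wu.
Covariance matrix estimation for stationary time series.
\emph{Ann. Statist.}, 40(1):466--493, 2012.

\end{thebibliography}

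\end{document}
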